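# Optimal Tolerant Testing of Causal Models with Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Two causal models are close if no intervention makes their distributions differ much in total variation. A *tolerant* tester must decide from experiments whether this distance is at most $\epsilon_1$ or larger than $\epsilon_2$. Acharya, Bhattacharyya, Daskalakis and Kandasamy (2018) asked whether such a tester exists for models on $n$ variables with bounded in-degree and bounded confounding. In this paper, we answer the statistical and the computational side of their question. First, $O(n/(\epsilon_2-\epsilon_1)^2)$ samples suffice for every pair of thresholds, and this rate cannot be improved, even by a logarithmic factor. Then, we show that tractability depends on the ratio $\epsilon_2/\epsilon_1$. For binary networks of in-degree $d$ without confounders, polynomial time is achievable above a ratio of order $2^d/d$, and the problem is NP-hard below a ratio of the same order. We give nearly matching bounds for larger alphabets and confounders. No positivity or faithfulness is assumed.

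## 1 Introduction

A causal model is meant to predict the effect of interventions, and in practice it is never exactly right. As an example, take an engineer who compares a circuit with its simulator. Every gate deviates slightly from its specification, so a test of equality will eventually reject. What the engineer needs to know is whether some way of forcing the wires makes these deviations add up to a large error.

Acharya et al. (2018) measure this error by the largest total variation distance $\Delta$ over all interventions. They test $\Delta=0$ against $\Delta>\epsilon$ with $\widetilde O(n/\epsilon^2)$ samples. In their Section 1.4, they leave open the tolerant problem of testing $\Delta\le\epsilon_1$ against $\Delta>\epsilon_2$, with one or two unknown models. Their learning algorithm, followed by a search over all interventions, takes $\widetilde O(n^2/(\epsilon_2-\epsilon_1)^4)$ samples and exponential time. How many samples does tolerance require, and when can the search be avoided?

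Our approach comes from reinforcement learning. Mutti et al. (2023) estimate a sparse causal transition model from uniformly drawn inputs, and then use it to plan for arbitrary rewards. Their key step is a change of measure made *one mechanism at a time*. A mechanism with $d$ parents over $K$ values sees each configuration with probability $K^{-d}$, so its worst-case error is at most $K^d$ times its average error. Moreover, their sufficiency assumption is a bound on $\Delta$ for a bipartite graph. This suggests that random interventions can *test* such a bound, with a tolerance ratio of about $K^d$.

The obstacle is the way local errors are combined. A sum of $L_1$ errors loses a factor that grows with $n$, and a sum of squared Hellinger errors loses a square root. We introduce a local divergence that has neither loss.

Our contributions are:

- **(c1)** A tolerant tester for all thresholds, with a matching lower bound on its sample complexity (§4.1);
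- **(c2)** The tolerance ratio at which the problem becomes tractable (§4.2);
- **(c3)** A two-sided bound on $\Delta$ through local quantities, with absolute constants (§4.3).

| | Upper bound | Lower bound |
|---|---|---|
| Samples | $O(n/(\epsilon_2-\epsilon_1)^2)$ | $\Omega(n/(\epsilon_2-\epsilon_1)^2)$ |
| Tractable ratio, binary and unconfounded | $O(2^d/d)$ | $\Omega(2^d/d)$ |
| Tractable ratio, components of size $\ell$ | $O(\ell d\,(K^d+1)^\ell)$ | $\Omega(K^{\ell d-2}/(\ell d))$ |

*Table 1: Main results. The parameter ranges are given in §4, and the proofs in Appendix A.*

## 2 Preliminaries

**Distances** For distributions $p,q$ on a finite set, let $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$ and $h^2(p,q)=\|\sqrt p-\sqrt q\|_2^2$. We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and the bound $\mathrm{KL}(p\|q)\le\sum_y(p(y)-q(y))^2/q(y)$.

**Causal Models** A *causal graph* $\mathcal G$ is a directed acyclic graph on $[n]$, numbered in topological order, with a partition of $[n]$ into *components*. Node $j$ has parents $\mathrm{Pa}(j)$ and component $C(j)$. A *model* on $\mathcal G$ has an independent hidden variable $U_C$ for each component, and observed variables
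$$V_j=f_j(V_{\mathrm{Pa}(j)},U_{C(j)})\in[K].$$
This covers the semi-Markovian networks of Acharya et al., with their c-components as components. All our hard instances are semi-Markovian.

**Interventions** An intervention $I=(F,x)$ leaves the nodes of $F$ *free* and fixes the others to the values $x$. We write $P^I$ for the resulting law of $V_F$ in the model $P$, and
$$\Delta(P,Q)=\max_I\mathrm{TV}(P^I,Q^I).$$

## 3 Problem Formulation

The tester knows $\mathcal G$ and interacts with two models $P,Q$ on it. A sample is one draw from $P^I$ or $Q^I$, for an intervention $I$ of its choice.

**Definition 1 (Tolerant Testing).** Given $0<\epsilon_1<\epsilon_2<1$, a tolerant tester accepts if $\Delta(P,Q)\le\epsilon_1$ and rejects if $\Delta(P,Q)>\epsilon_2$, in each case with probability at least $2/3$.

**Assumption 1 (Sparseness).** Every node has at most $d\ge1$ parents, and every component has at most $\ell$ nodes.

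The case $\ell=1$ is that of no confounding. Bounds on samples and interventions treat $K,d,\ell$ as constants. Our testers are non-adaptive and allow both models to be unknown. Our lower bounds hold for adaptive testers that know $Q$.

### 3.1 Local Experiments

A *local experiment* $e=(S,a)$ consists of a nonempty subset $S$ of a component $C$ and an assignment $a$ to $\mathrm{Pa}(S)=\big(\bigcup_{j\in S}\mathrm{Pa}(j)\big)\setminus S$. Its law $P_e$ is that of $V_S$ when these parents are fixed to $a$. There are at most $nB$ local experiments, where $B=(K^d+1)^\ell$.

An intervention $(F,x)$ *isolates* $e$ if $F\cap C=S$ and it fixes $\mathrm{Pa}(S)$ to $a$. The experiments isolated by one intervention lie in distinct components, so their outcomes are independent with laws $P_e$.

For nonnegative weights $w=(w_e)$, define
$$\mathrm{Iso}(w)=\max_I\sum_{e\text{ isolated by }I}w_e,\qquad
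\mathrm{Load}(w)=\begin{cases}\max_{v\in[K]^n}\sum_j w_{j,v_{\mathrm{Pa}(j)}}&\text{if }\ell=1,\\ \sum_e w_e&\text{if }\ell>1.\end{cases}$$
Both functions are monotone, homogeneous, subadditive, and at most $\sum_e w_e$.

### 3.2 A Local Divergence

Fix a scale $\lambda\in(0,1/8]$. For numbers $p,q\ge0$, let
$$\delta(p,q)=\min\Big\{\frac{|p-q|}{\lambda},\ \frac{(\sqrt p-\sqrt q)^2}{\lambda^2}\Big\}.$$
For distributions, let $D_\lambda(p,q)=\sum_y\delta(p(y),q(y))$. Relative changes below the scale $\lambda$ are counted quadratically, and larger ones linearly.

## 4 Complexity Analysis

We first state the results on samples (§4.1) and on running time (§4.2). Then, we present the inequality (§4.3) and the subroutines (§4.4) behind the upper bounds.

### 4.1 Sample Complexity of Tolerant Testing

**Theorem 4.1.** *For all $0<\epsilon_1<\epsilon_2<1$, there is a tolerant tester that uses $O(\log n)$ distinct interventions and $O(n/(\epsilon_2-\epsilon_1)^2)$ samples in total.*

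This tester learns both models, and its running time is unrestricted. For a single discrete distribution, tolerant testing is cheaper than learning by a logarithmic factor (Valiant and Valiant 2011). Causal models allow no such saving.

**Theorem 4.2.** *Let $d\ge2$, $\epsilon_1\le1/2$ and $\epsilon_2-\epsilon_1\le\min\{2^{d-4}\epsilon_1,\,1/150\}$. Every tolerant tester needs $\Omega(n/(\epsilon_2-\epsilon_1)^2)$ samples in the worst case, even on bipartite graphs with $K=2$ and $\ell=1$.*

### 4.2 Computational Complexity of Tolerant Testing

A *score of quality* $\Gamma\ge1$ is a polynomial-time computable function $R$ such that
$$\mathrm{Load}(w)\le R(w)\le\Gamma\,\mathrm{Iso}(w)\qquad\text{for all }w\ge0.$$
Every score gives a tester.

> **Algorithm 1: Tolerant Test**
>
> **Input:** threshold $\epsilon_2$, score $R$ of quality $\Gamma$
> 1. Let $\lambda=\epsilon_2/11000$.
> 2. Obtain $(\widehat P_e,\widehat Q_e)_e$ from Algorithm 2 with $\eta=\lambda/\sqrt\Gamma$.
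> 3. Let $\widehat w_e=D_\lambda(\widehat P_e,\widehat Q_e)$.
>
> **Output:** accept if and only if $R(\widehat w)\le32$

**Theorem 4.3.** *There is an absolute constant $C_0$ such that Algorithm 1, with the scores of Lemma 4.8, is a tolerant tester in each of these cases:*

1. *$\epsilon_2/\epsilon_1\ge C_0\,\ell d\,(K^d+1)^\ell$;*
2. *$K=2$, $\ell=1$ and $\epsilon_2/\epsilon_1\ge C_0\,2^d/d$.*

*It uses $O(\log n)$ interventions, $O(n/\epsilon_2^2)$ samples, and time polynomial in $n$, $1/\epsilon_2$ and $K^{\ell d}$.*

The exponential price of the change of measure cannot be avoided by any efficient tester.

**Theorem 4.4.** *Fix a prime power $K$, integers with $\ell d\ge3$, and thresholds such that*
$$\frac{\ln(1-\epsilon_2)}{\ln(1-\epsilon_1)}<\frac{K^{\ell d-1}}{(K-1)\,\ell d}.$$
*Then there is no polynomial-time tolerant tester, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.*

In particular, every fixed pair of thresholds is hard for some constant in-degree. When $\epsilon_2\le1/2$, the left side is less than $2\epsilon_2/\epsilon_1$, and we obtain the following.

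**Corollary 4.5.** *Let $K=2$, $\ell=1$, $d\ge3$ and $\epsilon_2\le1/2$. Tolerant testing takes polynomial time if $\epsilon_2/\epsilon_1\ge C_0\,2^d/d$. It does not if $\epsilon_2/\epsilon_1\le\frac14\,2^d/d$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.*

For other prime powers $K$ and for $\ell\le K^d$, a factor $O(K^2\ell^2d^2)$ remains between the two theorems. We have not optimized the constants.

### 4.3 The Distance in Terms of Local Experiments

**Theorem 4.6.** *Let $P,Q$ be models on $\mathcal G$, let $\lambda\in(0,1/8]$, and let $w_e=D_\lambda(P_e,Q_e)$. Then*
$$\frac\lambda{28}\min\{1,\mathrm{Iso}(w)\}\ \le\ \Delta(P,Q)\ \le\ \lambda\Big(20\,\mathrm{Load}(w)+18\sqrt{\mathrm{Load}(w)}\Big).$$

Both sides are of order $\lambda$ when $\mathrm{Iso}(w)$ and $\mathrm{Load}(w)$ are of order one. For this reason, the ratios in Theorem 4.3 depend neither on $n$ nor on $\epsilon_2$.

### 4.4 Estimating and Scoring the Local Experiments

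Let $\Gamma_0=3(\ell d+1)B$. The next procedure is a variant of the covering interventions of Acharya et al. It plays the role of the uniform generative model of Mutti et al.

> **Algorithm 2: Local Estimation**
>
> **Input:** accuracy $\eta\in(0,1]$
> 1. Let $J=\lceil8\Gamma_0\ln(20nB)\rceil$ and $T=\lceil80\,\Gamma_0nBK^\ell/\eta^2\rceil$.
> 2. Draw $J$ interventions, making all the following choices independently. Open each component with probability $1/(\ell d+1)$. Free each node of an open component with probability $K^d/(K^d+1)$. Fix all other nodes to uniform values.
> 3. Run each intervention $\lceil T/J\rceil$ times on each model.
>
> **Output:** the empirical laws $\widehat P_e,\widehat Q_e$ over the runs that isolate $e$

**Lemma 4.7.** *An intervention drawn in Step 2 isolates each $e$ with probability at least $1/\Gamma_0$. With probability at least $9/10$, the output satisfies*
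$$\sum_e\Big(h^2(\widehat P_e,P_e)+h^2(\widehat Q_e,Q_e)\Big)\le\eta^2.\tag{1}$$

**Lemma 4.8.** *The sum $R(w)=\sum_ew_e$ is a score of quality $\Gamma_0$. If $K=2$ and $\ell=1$, there is a score of quality $O(2^d/d)$, with an absolute constant.*

The second score gains two factors of $d$ over the first. One comes from the rounding method of Charikar, Makarychev and Makarychev (2009). The other requires resolving a conflict: a node must be free to show its own error, but fixed to control its children. We keep only an error-correcting code of parent configurations at each node. Together with acyclicity, this leaves $O(1)$ conflicts per node in expectation.

## 5 A Worked Example

Take $n$ independent coins, a small $\epsilon$, and $\lambda=\epsilon$. The table gives orders of magnitude for two pairs of models.

| Bias of each coin | $\Delta$ | $\sum_e\mathrm{TV}$ | $\sum_eh^2$ | $\sum_eD_\lambda$ |
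|---|---|---|---|---|
| $1/2$ against $1/2+\epsilon/\sqrt n$ | $\epsilon$ | $\epsilon\sqrt n$ | $\epsilon^2$ | $1$ |
| $0$ against $\epsilon/n$ | $\epsilon$ | $\epsilon$ | $\epsilon$ | $1$ |

The two pairs are at comparable distances. Of the three sums, only the last one reflects this.

## 6 Related Work

**Testing Causal Models** The closest work is Acharya et al. (2018), from which we take the distance, the local experiments and the covering design. Their analysis extends the Hellinger subadditivity of Daskalakis and Pan (2017), and Theorem 4.1 is a fairly direct sharpening of that approach. Bhattacharyya et al. (2020) efficiently estimate the distance between two Bayesian networks. They also treat one given atomic intervention, under identifiability and positivity assumptions. They do not consider the maximum over all interventions, which is the source of both our lower bounds.

**Product Distributions** Canonne et al. (2017) prove an $\Omega(n/\log n)$ bound for tolerant testing of product distributions at constant thresholds. To our knowledge, this was the best lower bound available for our problem. Functionals that pass from quadratic to linear growth are classical for sums of independent variables (Klass 1980; Latała 1997), and they motivate $D_\lambda$.

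**Constraint Satisfaction** The ratio $2^d/d$ is the approximation threshold of Boolean constraints of arity $d$ (Charikar, Makarychev and Makarychev 2009; Chan 2016). In Theorem 4.2, a planted assignment stays hidden because the revealed constraints form a forest. This idea appears in streaming lower bounds (Kapralov, Khanna and Sudan 2015). The comparison with an erasure channel is in the spirit of Polyanskiy and Wu (2020).

**Causal Decision Making** Mutti et al. (2023) assume that each environment is close to a shared causal model. Our results determine the cost of checking such an assumption on a known sparse graph. Sawarni et al. (2023) use covering interventions to maximize the mean of one variable.

## A Proofs

We begin with the ancillary results, since the main proofs depend on them.

### Proofs of Section 4.3

The function $\delta$ is symmetric, and $\delta(cp,cq)=c\,\delta(p,q)$ for $c\ge0$. Write $\delta=\min\{g_1,g_2\}$, with the two expressions in the order of §3.2. Call a pair $(p,q)$ *near* if $|\sqrt p-\sqrt q|\le\lambda(\sqrt p+\sqrt q)$. Then $\delta=g_2$ on near pairs, and $\delta=g_1$ on the others.

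**Lemma A.1.** *For nonnegative numbers,*

1. $\delta(p,r)\le4\max\{\delta(p,q),\delta(q,r)\}$;
2. $\delta(\sum_yp_y,\sum_yq_y)\le4\sum_y\delta(p_y,q_y)$.

*Proof.* (1) Both $g_1$ and $g_2$ grow when the interval between their arguments is enlarged. We may therefore assume $p\le q\le r$. Let $s\le u\le t$ be the square roots, so that
$$g_1(p,r)=(t-s)(t+s)/\lambda,\qquad g_2(p,r)=(t-s)^2/\lambda^2.$$
If $u\le(s+t)/2$, then $t-u\ge(t-s)/2$ and $t+u\ge t+s$, which gives $\delta(q,r)\ge\delta(p,r)/4$. Otherwise $u-s\ge(t-s)/2$ and $u+s\ge(t+s)/2$, which gives $\delta(p,q)\ge\delta(p,r)/4$.

(2) Both $g_1$ and $g_2$ vanish on the diagonal and are subadditive in the pair $(p,q)$, the latter by Cauchy–Schwarz. Let $(p'',q'')$ be the sum of the near pairs, and $(p',q')$ the sum of the others. Then
$$\delta(p'+p'',q'+p'')\le g_1(p',q'),\qquad\delta(q'+p'',q'+q'')\le g_2(p'',q'').$$
Each right side is at most $\sum_y\delta(p_y,q_y)$, and part (1) concludes. ∎

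Next, we split a discrepancy into a part that is small in total variation and a part that is small in KL divergence.

**Lemma A.2.** *For distributions $p,q$ with $D=D_\lambda(p,q)$, there is a distribution $r$ with $\mathrm{TV}(p,r)\le\lambda D$ and $\mathrm{KL}(q\|r)\le32\lambda^2D$.*

*Proof.* Let $r_0(y)=p(y)$ if $(p(y),q(y))$ is near, and $r_0(y)=q(y)$ otherwise. Then
$$\|p-r_0\|_1\le\lambda D,\qquad\|\sqrt{r_0}-\sqrt q\|_2^2\le\lambda^2D.$$
Since $\lambda\le1/8$, we have $(7/9)^2q\le r_0\le(9/7)^2q$. Let $r=r_0/\|r_0\|_1$. Then $r$ and $q$ have the same support, on which $\sqrt{q/r}\le(9/7)^2$.

The first claim follows from $\|r-r_0\|_1=\big|1-\|r_0\|_1\big|\le\|p-r_0\|_1$. For the second, $\sqrt r$ is the unit vector closest to $\sqrt{r_0}$, and $\sqrt q$ is a unit vector. Hence $\|\sqrt r-\sqrt q\|_2\le2\lambda\sqrt D$, and
$$\mathrm{KL}(q\|r)\le\sum_y(\sqrt q-\sqrt r)^2\big(1+\sqrt{q/r}\big)^2\le4\lambda^2D\cdot8.\qquad∎$$

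**Proof of Theorem 4.6, upper bound.** Fix $I=(F,x)$ and reveal the free variables in order. For $j\in F$, let $S_j=\{i\in F\cap C(j):i\le j\}$. The *context* of $j$ is the pair $(a,u)$ of values on $\mathrm{Pa}(S_j)$ and on $S_j\setminus\{j\}$. It is determined by the history before $j$.

A history imposes a separate condition on each hidden variable. The condition on $U_{C(j)}$ is that the equations of $S_j\setminus\{j\}$ produce $u$ from $a$. With $e=(S_j,a)$, this has two consequences under $P^I$:

- the conditional law of $V_j$ given the history is $p_j(y)=P_e(u,y)/P_e(u)$;
- the context equals $(a,u)$ with probability at most $P_e(u)$.

The same holds for $Q^I$ and $q_j$. Conditional laws with a zero denominator are chosen arbitrarily. We claim that
$$\mathbb E\sum_{j\in F}D_\lambda(p_j,q_j)\le20\,\mathrm{Load}(w)\quad\text{under both }P^I\text{ and }Q^I.\tag{2}$$

If $\ell=1$, the sum is at most $\mathrm{Load}(w)$ for every outcome. If $\ell>1$, homogeneity and Lemma A.1(1) give
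$$\begin{aligned}P_e(u)\,\delta(p_j(y),q_j(y))&=\delta\big(P_e(u,y),P_e(u)q_j(y)\big)\\&\le4\,\delta\big(P_e(u,y),Q_e(u,y)\big)+4\,q_j(y)\,\delta\big(Q_e(u),P_e(u)\big).\end{aligned}$$
By Lemma A.1(2), the sum over $u,y$ is at most $4w_e+16w_e$. The sets $S_j$ are distinct, so summing over $a$ and $j$ proves (2) under $P^I$. The argument for $Q^I$ is symmetric.

Let $\nu$ be the law whose conditionals $r_j$ are obtained from $p_j,q_j$ by Lemma A.2. A step-by-step coupling and the chain rule give, respectively,
$$\mathrm{TV}(P^I,\nu)\le\mathbb E_{P^I}\sum_j\mathrm{TV}(p_j,r_j)\le20\lambda\,\mathrm{Load}(w),$$
$$\mathrm{KL}(Q^I\|\nu)=\mathbb E_{Q^I}\sum_j\mathrm{KL}(q_j\|r_j)\le640\lambda^2\,\mathrm{Load}(w).$$
We conclude by Pinsker's inequality, the triangle inequality and $\sqrt{320}<18$. ∎

**Proof of Theorem 4.6, lower bound.** Take an intervention attaining $\mathrm{Iso}(w)$. If it isolates some $e$ with $w_e\ge1$, then $\Delta\ge\mathrm{TV}(P_e,Q_e)\ge\lambda/2$. Otherwise, keep a subfamily of the isolated experiments whose total weight $s$ satisfies $\min\{1,\mathrm{Iso}(w)\}\le s\le2$. Their outcomes $Y_e$ are independent.

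Define the following function of the outcome, with value $0$ where both probabilities vanish:
$$t_e=\mathrm{sign}(P_e-Q_e)\,\min\Big\{1,\frac{|\sqrt{P_e}-\sqrt{Q_e}|}{\lambda(\sqrt{P_e}+\sqrt{Q_e})}\Big\}.$$
Checking near pairs and the other pairs separately, we find
$$\sum_yt_e\,(P_e-Q_e)=\sum_y|t_e|\,|P_e-Q_e|=\lambda w_e,\qquad\sum_yt_e^2\,(P_e+Q_e)\le w_e.\tag{3}$$

Let $Z=\sum_e(t_e(Y_e)-\mathbb E_{Q_e}t_e)$ and $\theta=1/7$. Replacing $Q_e$ by $P_e$ one experiment at a time gives
$$\mathbb E_P\exp(\mathrm i\theta Z)-\mathbb E_Q\exp(\mathrm i\theta Z)=\sum_e\omega_e\sum_y(P_e-Q_e)\big(\exp(\mathrm i\theta t_e)-1\big).\tag{4}$$
Here $\omega_e=\mathbb E\exp(\mathrm i\theta(Z-t_e(Y_e)))$, under a product law in which every other outcome follows $P$ or $Q$.

By (3), the variable $Z-t_e(Y_e)$ has variance at most $2$ and mean at most $1+\lambda s\le5/4$ in absolute value. Thus $|\omega_e-1|\le3\theta$, and also $|\omega_e|\le1$. By (3) and $|t_e|\le1$, the inner sum in (4) is within $\theta^2\lambda w_e/2$ of $\mathrm i\theta\lambda w_e$. Therefore (4) has modulus at least
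$$\theta\lambda s\,(1-3\theta-\theta/2)=\lambda s/14.$$
Its modulus is also at most $2\Delta$. ∎

### Proofs of Section 4.4

**Proof of Lemma 4.7.** Let $e=(S,a)$ with $S\subseteq C$. It is isolated if $C$ is open with free set $S$, the other components that meet $\mathrm{Pa}(S)$ are closed, and $\mathrm{Pa}(S)$ receives the values $a$. This has probability at least
$$\frac1{\ell d+1}\cdot\frac{K^{d|S|}}{(K^d+1)^{|C|}}\cdot\Big(1-\frac1{\ell d+1}\Big)^{\ell d}\cdot K^{-d|S|}\ge\frac1{\Gamma_0}.$$

By a Chernoff bound and a union bound, every $e$ is isolated by at least $J/(2\Gamma_0)$ of the interventions, except with probability $1/20$. Fix such a design. Each $e$ then has at least $T/(2\Gamma_0)$ independent samples from each model.

Since $(\sqrt{\widehat p}-\sqrt p)^2\le(\widehat p-p)^2/p$, we get $\mathbb E\,h^2(\widehat P_e,P_e)\le2\Gamma_0K^\ell/T$, and likewise for $Q$. The left side of (1) thus has expectation at most $4\Gamma_0nBK^\ell/T\le\eta^2/20$. Markov's inequality concludes. ∎

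**Proof of Lemma 4.8.** By Lemma 4.7, a random intervention isolates an expected weight of at least $\sum_ew_e/\Gamma_0$. This proves the first claim. For the second, let the alphabet be $\{\pm1\}$.

*The score.* For a node $j$ with $k\ge1$ parents, scan the configurations $a\in\{\pm1\}^k$ by decreasing weight $w_{j,a}$. Keep a configuration if its Hamming distance from each one kept so far exceeds $k/4$. Call the resulting code $\mathcal C_j$. For $z\in\{\pm1\}^n$, let
$$\Phi_k(z)=\sum_{j:\,|\mathrm{Pa}(j)|=k}\ \sum_{a\in\mathcal C_j}w_{j,a}\Big(\frac{\langle a,z_{\mathrm{Pa}(j)}\rangle}k\Big)^2,\qquad R^*=W_0+4\sum_{k=1}^d\max_z\Phi_k(z),$$
where $W_0$ is the total weight of the nodes without parents.

Every configuration $b$ is within distance $k/4$ of a codeword $a$ of at least the same weight, and then $\langle a,b\rangle\ge k/2$. Hence $\mathrm{Load}(w)\le R^*$.

Each $\Phi_k$ is a positive semidefinite quadratic form. The standard semidefinite relaxation of such a form has a value between its maximum on $\{\pm1\}^n$ and $\pi/2$ times that maximum (Nesterov 1998). We can therefore compute a value $R\in[R^*,2R^*]$ in polynomial time.

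We have $W_0\le\mathrm{Iso}(w)$ and $\sum_{k\le d}2^k/k=O(2^d/d)$. It remains to show that, for all $k$ and $z$,
$$\mathrm{Iso}(w)\ge\frac{k}{400\cdot2^k}\,\Phi_k(z).\tag{5}$$

*A random intervention.* Let $\beta=1/(2\sqrt k)$ and draw a uniform sign $\sigma$. Given $\sigma$, draw independent signs $x_i$ with means $\sigma\beta z_i$. Give each node an independent coin with success probability $1/20$. *Mark* node $j$ if it has exactly $k$ parents, $x_{\mathrm{Pa}(j)}\in\mathcal C_j$, and its coin succeeds.

Free the marked nodes that have no marked parent, and fix every other node $i$ to $x_i$. For every free node $j$, this isolates the experiment $(j,x_{\mathrm{Pa}(j)})$.

Fix a node $j$ with $k$ parents and a codeword $a\in\mathcal C_j$. With $t=\langle a,z_{\mathrm{Pa}(j)}\rangle$, we have
$$\Pr(x_{\mathrm{Pa}(j)}=a)=2^{-k}(1-\beta^2)^{k/2}\cosh(t\,\mathrm{artanh}\,\beta)\ge2^{-k}\sqrt{\tfrac34}\,\frac{t^2}{8k}\ge\frac k{10\cdot2^k}\Big(\frac tk\Big)^2.\tag{6}$$

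*Counting conflicts.* Condition on $\sigma$, on $x_{\mathrm{Pa}(j)}=a$, and on the success of the coin of $j$. Let $i_1<\dots<i_k$ be the parents of $j$. Node $i_r$ can be marked only if it has $k$ parents. By the topological order, at most $r-1$ of them lie in $\mathrm{Pa}(j)$.

Choose $u_r=\min\{k-r+1,\lfloor k/4\rfloor\}$ parents of $i_r$ outside $\mathrm{Pa}(j)$, and condition on all other coordinates of $x$. The code $\mathcal C_{i_r}$ has distance greater than $u_r$, so at most one of its codewords remains possible. Each chosen coordinate matches it with probability at most $3/4$. The expected number of marked parents of $j$ is therefore at most
$$\frac1{20}\sum_{r=1}^k\Big(\frac34\Big)^{u_r}\le\frac1{20}\Big(3+k\Big(\frac34\Big)^{\lfloor k/4\rfloor}\Big)\le\frac{3+7}{20}=\frac12.$$

Thus $(j,a)$ is isolated with probability at least $1/40$ times the bound in (6). Multiplying by $w_{j,a}$ and summing proves (5). ∎

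### Proofs of Section 4.1

**Proof of Theorem 4.1.** Suppose that two models satisfy $\sum_eh^2(P_e,P'_e)\le\xi^2$ for some $\xi\in(0,1/8]$. At scale $\lambda=\xi$ their weights sum to at most $1$, so Theorem 4.6 gives $\Delta(P,P')\le38\xi$.

Run Algorithm 2 with $\eta=(\epsilon_2-\epsilon_1)/160$. Accept if and only if some pair of models $P',Q'$ on $\mathcal G$ satisfies (1) in place of $P,Q$ and has $\Delta(P',Q')\le\epsilon_1$.

Assume that (1) holds. If $\Delta(P,Q)\le\epsilon_1$, the true pair makes the tester accept. If the tester accepts, the first paragraph applies with $\xi=2\eta$ to both $(P,P')$ and $(Q,Q')$. Hence $\Delta(P,Q)\le\epsilon_1+152\eta<\epsilon_2$. ∎

**Proof of Theorem 4.2.** Let $M=2^{d-1}$ and $\gamma=6(\epsilon_2-\epsilon_1)\le0.04$. Let $\tau_0=1.1\gamma/M$, which is at most $\epsilon_1$ by assumption. Define $\theta\in[0,1/2]$ by $\theta+(1-\theta)\tau_0=\epsilon_1$.

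*The models.* There are $N$ input nodes, equal to the same constant in both models, and $m=300MN$ output nodes. Each output independently receives a uniform set of $d$ inputs as parents. Group the parent configurations into $M$ *classes*, each consisting of a string and its complement. Output $j$ has a secret class $s_j$, and it is *satisfied* when the values of its parents lie in $s_j$.

In $Q$, every output is Bernoulli with mean $q_0=1/(20m)$. In $P$, a satisfied output has mean $p_0=q_0+\gamma/m$, and the others have mean $q_0$.

Add two nodes without edges. The first is Bernoulli$(\theta)$ in $P$ and zero in $Q$, and the second is the reverse. Take $N=\Theta(n)$ and pad with constant nodes.

Let $\mathrm{OPT}$ be the largest number of outputs that can be satisfied together. Let $\tau(t)$ be the total variation distance between $t$ coins of mean $p_0$ and $t$ coins of mean $q_0$, which is nondecreasing in $t$. The two added nodes multiply the overlap $1-\mathrm{TV}$ by $1-\theta$. Hence
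$$\Delta(P,Q)=\theta+(1-\theta)\,\tau(\mathrm{OPT}).$$
A coupling gives $\tau(t)\le\gamma t/m$. The all-zero outcome gives
$$\tau(m)\ge(1-q_0)^m-(1-p_0)^m\ge\gamma(1-mp_0)\ge0.9\gamma.$$

*Two priors.* Under the *null* prior, the secrets are independent and uniform. By a Chernoff bound and a union bound, $\mathrm{OPT}\le1.1m/M$ except with probability $2^N\exp(-N)$. In that case $\Delta\le\epsilon_1$.

Under the *planted* prior, we draw a uniform assignment to the inputs and choose the secrets that it satisfies. Then $\mathrm{OPT}=m$, and
$$\Delta-\epsilon_1\ge\tfrac12(0.9\gamma-\tau_0)\ge0.175\gamma>\epsilon_2-\epsilon_1.$$

*What the tester sees.* Suppose that it takes at most $T$ samples. For each output $j$, give it a table of independent bits with $T$ rows and one column per class. Column $s_j$ has mean $p_0$, and the other columns have mean $q_0$. The $i$-th sample under any intervention can be simulated from row $i$ of the tables, so this covers adaptive testers.

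Let $\nu_s$ be the law of a table with secret $s$, and $\nu_0$ the law with all means equal to $q_0$. Pinsker's inequality gives $\mathrm{TV}(\nu_s,\nu_0)\le\gamma\sqrt{20T/m}$. With $\rho=M\gamma\sqrt{20T/m}$, it follows that
$$\sum_o\min_s\nu_s(o)\ge1-\sum_s\mathrm{TV}(\nu_s,\nu_0)\ge1-\rho.$$
Assume $\rho\le1/(1200Md^2)$. Then $\nu_s=(1-\rho)\nu_*+\rho\nu'_s$ for some laws $\nu'_s$ and a law $\nu_*$ that does not depend on $s$. The tables can thus be generated after *revealing* each secret independently with probability $\rho$.

Consider the undirected graph that joins the revealed outputs to their parents. If it is a forest, these outputs can be ordered so that each shares at most one parent with the earlier ones. Under the planted prior, the class of each is then uniform given the earlier classes. So the revealed secrets have the same law under both priors.

An output is revealed and adjacent to two given inputs with probability at most $\rho d^2/N^2$. The expected number of cycles is therefore at most
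$$\sum_{L\ge2}m^LN^L\Big(\frac{\rho d^2}{N^2}\Big)^L\le\sum_{L\ge2}4^{-L}=\frac1{12}.$$

The views of the tester under the two priors, including the graph, are thus within $1/12$ in total variation. A correct tester separates them by $1/3-o(1)$. For large $N$ we must have $\rho>1/(1200Md^2)$, which means $T=\Omega(m/\gamma^2)$. ∎

### Proofs of Section 4.2

**Proof of Theorem 4.3.** We show that Algorithm 1 is correct whenever $\epsilon_1<\lambda/(28\Gamma)$. The theorem then follows from Lemmas 4.7 and 4.8.

Assume that (1) holds. Let $w_e=D_\lambda(P_e,Q_e)$ and
$$b_e=\big(h^2(\widehat P_e,P_e)+h^2(\widehat Q_e,Q_e)\big)/\lambda^2,$$
so that $\sum_eb_e\le1/\Gamma$. Two applications of Lemma A.1(1) give $\widehat w\le16(w+b)$ and $w\le16(\widehat w+b)$.

If $\Delta\le\epsilon_1$, the lower bound of Theorem 4.6 gives $\mathrm{Iso}(w)\le1/\Gamma$. Hence $R(\widehat w)\le\Gamma\,\mathrm{Iso}(\widehat w)\le32$, and the algorithm accepts.

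Conversely, if it accepts, then $\mathrm{Load}(w)\le16(32+1)=528$. The upper bound of Theorem 4.6 gives $\Delta\le11000\lambda=\epsilon_2$. ∎

The last proof uses the following known result. It is the main theorem of Chan (2016), applied to a linear code of length $k$ and size at most $K(K-1)k$ whose coordinates are uniform and pairwise independent.

**Lemma A.3 (Chan 2016).** *Fix $k\ge3$, a prime power $K$ and $\zeta>0$. Let $c=1-\zeta$ and $s=(K-1)k/K^{k-1}+\zeta$, and suppose $s<c$. Given $m$ constraints of arity $k$ over $[K]$, it is NP-hard to distinguish whether at least $cm$ or at most $sm$ of them can be satisfied together.*

**Proof of Theorem 4.4.** Apply Lemma A.3 with $k=\ell d$, taking $\zeta$ so small that $\ln(1-\epsilon_2)/\ln(1-\epsilon_1)<c/s$. Replace each constraint by one conjunction for each of its satisfying assignments. These conjunctions are mutually exclusive, so the optimum $\mathrm{OPT}$ is unchanged.

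Create an input node for each variable, equal to the same constant in both models. For each conjunction, split its $k$ conditions into $\ell$ groups of $d$. Create a component $Y_1,\dots,Y_\ell$, in which the parents of $Y_i$ are the variables of group $i$.

Let $U_1,\dots,U_{\ell-1}$ be hidden uniform bits, and let $U_0=U_\ell=0$. In $Q$, set $Y_i=U_{i-1}\oplus U_i$ if the conditions of group $i$ hold. Otherwise, let $Y_i$ be a fresh uniform bit. The model $P$ is the same, except that $Y_\ell$ is flipped with probability $\mu$.

Under any intervention, the inputs are deterministic and the components are independent. Every proper subset of the bits $U_{i-1}\oplus U_i$ is uniformly distributed. So if the conjunction fails or some $Y_i$ is fixed, the free nodes of the component are uniform in both models.

In the remaining case, the component is uniform given its parity. That parity is zero in $Q$ and Bernoulli$(\mu)$ in $P$. It follows that
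$$\Delta(P,Q)=1-(1-\mu)^{\mathrm{OPT}}.$$

By the choice of $\zeta$, there is a dyadic $\mu$ with $O(\log m)$ bits such that
$$1-(1-\mu)^{sm}\le\epsilon_1\qquad\text{and}\qquad1-(1-\mu)^{cm}>\epsilon_2.$$
Both models have polynomial size and can be sampled efficiently under every intervention. A polynomial-time tolerant tester would therefore solve the problem of Lemma A.3 with bounded error. ∎
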